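\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\def\X{\mathbf{X}} \def\S{\mathbf{S}} \def\Q{\mathbf{Q}} \def\I{\mathbf{I}}
\def\s{\bm{s}} \def\q{\bm{q}} \def\u{\bm{u}} \def\w{\bm{w}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\p{\bm{p}}
\def\RR{\mathbb{R}} \def\PP{\mathbb{P}} \def\EE{\mathbb{E}} \def\NN{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rankable Subsets of Time-varying Non-transitive\\ Pairwise Comparison Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-transitive comparison matrix admits no ranking of all its items, but it does admit rankings of some subsets. We ask how large a subset can stay free of preference cycles while the latent features drift. We work in the model of Li and Wakin, in which each of $N$ items has $r$ fixed features and $r$ features that follow a Gaussian random walk for $T$ rounds. For Gaussian initial features and every fixed $T\geq 10r$, we show that the largest such subset has $\Theta(N^{1/r})$ items. When $T$ grows with $N$, the size is $1+(N/T^{(r-1)/2})^{1/r}$ up to logarithmic factors. A simple online procedure attains these sizes, and the upper bounds hold even for subsets chosen with hindsight. A horizon linear in $r$ is necessary: for $T\leq 1+r/10$, self-similar arrangements of items give subsets that are larger by a power of $N$.
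\end{abstract}

\section{Introduction}

A pairwise comparison matrix is a skew-symmetric matrix $\X\in\RR^{N\times N}$ in which $X_{ij}>0$ means that item $i$ beats item $j$. If the entries are differences of scores, the signs define a ranking~\cite{GL}. If several features interact, as in the model $\X=\S\Q^\top-\Q\S^\top$ of~\cite{YW} (see also~\cite{CJ}), the signs can form cycles. Building on~\cite{XD}, Li and Wakin~\cite{LW} let $\S$ follow a random walk with $\Q$ fixed, and they study the recovery of the resulting matrices from partial observations.

Even exact knowledge of these matrices does not give a ranking. One remedy is to restrict attention to a shortlist, or a league, within which there are no cycles. The order of the shortlist may change over time, but it should exist in every round. This leads to our question: \emph{how many of the $N$ items can be ranked without contradiction in each of $T$ rounds?}

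We are not aware of earlier work on this question, and the closest results concern a single matrix. If all signs are independent fair coins, the largest transitive subset has $\Theta(\log N)$ items~\cite{EM}. Matrices of rank two give exactly the locally transitive tournaments, in which half of the items can be ranked~\cite{RVM}; exact rank aggregation in rank two is treated in~\cite{LCY}. In higher rank, the best general tool we know is the theorem of Alon et al.~\cite{APPRS} on homogeneous pairs of sets. Applied recursively, it gives a lower bound of $N^{\Omega(1/(rT))}$ for $T$ matrices of rank $2r$. It makes no use of the shared factor $\Q$ and gives no upper bound.

{\bf Contribution.} We determine the size of the largest rankable subset up to a constant factor for every fixed $T\geq10r$, and up to logarithmic factors when $T$ grows with $N$. We show that the condition on $T$ is optimal up to its constant. The main tool is an entropy inequality: a population of items with few upsets must have either nearly parallel fixed features or atypical drifting features.

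{\bf Organization.} Section~\ref{sec:prob} sets up the model and describes a selection procedure. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

{\bf Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $[T]\triangleq\{1,\ldots,T\}$. We write $\gamma$ for the standard Gaussian measure on $\RR^r$ and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural unless a base is shown. The positive constants $c,C$ can change between occurrences. Unless stated otherwise, they may depend on $r$, $T$ and the drift level $\sigma$, but not on the number of items.

\section{Problem Formulation}
\label{sec:prob}

Following~\cite{LW}, let
\begin{equation}
\X^t=\S^t\Q^\top-\Q{\S^t}^\top\quad(t\in[T]),\qquad \S^t=\S^{t-1}+\mathbf{E}^t\quad(t\geq2),
\label{eq:model}
\end{equation}
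where $\mathbf{E}^t\in\RR^{N\times r}$ has $\NN(0,\sigma^2)$ entries and $\sigma>0$. As in the synthetic experiments of~\cite{LW}, $\Q$ and $\S^1$ have $\NN(0,1)$ entries. All these entries are independent. The rows $\q_i$ of $\Q$ and $\s_i^t$ of $\S^t$ are the features of item $i$. Almost surely no off-diagonal entry of any $\X^t$ is zero.

\begin{Definition}
A triple $(i,j,k)$ is {\em cyclic} in round $t$ if $X^t_{ij}$, $X^t_{jk}$ and $X^t_{ki}$ are all positive. A set of items is {\em rankable} if it contains no cyclic triple in any round $t\in[T]$. We denote by $\tau(N,T)$ the size of the largest rankable set, and by $P_n$ the probability that $n$ given items are rankable.
\end{Definition}

For $r=1$, the items with $q_i>0$ are ranked by $s_i^t/q_i$, and so are those with $q_i<0$. Thus $\tau(N,T)\geq N/2$. From now on we assume $r\geq2$ and set $d\triangleq r-1$.

For items whose first fixed feature is positive, define $\lambda_i>0$, $z_i^t\in\RR$ and $\u_i,\w_i^t\in\RR^d$ by
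\[
\q_i=\lambda_i(1,\u_i),\qquad \s_i^t=\lambda_i(z_i^t,\w_i^t).
\]
Also set $\zeta_i^t\triangleq z_i^t-\ip{\w_i^t}{\u_i}$ and $\y_i^t\triangleq(\zeta_i^t,\w_i^t)$. With $t$ suppressed, the normalized comparison $Y_{ij}\triangleq X_{ij}/(\lambda_i\lambda_j)$ is
\begin{equation}
Y_{ij}=z_i-z_j+\ip{\w_i}{\u_j}-\ip{\w_j}{\u_i}=\ip{\y_i-\y_j}{(1,\u_i+\u_j)}.
\label{eq:Y}
\end{equation}
Its sum around a triple is
\begin{equation}
\Sigma_{ijk}\triangleq Y_{ij}+Y_{jk}+Y_{ki}=\ip{\w_i}{\u_j-\u_k}+\ip{\w_j}{\u_k-\u_i}+\ip{\w_k}{\u_i-\u_j}.
\label{eq:curl}
\end{equation}
This sum is small when the vectors $\u_i$ are close, which suggests a procedure. Define
\[
n_\star\triangleq\left(\frac{N}{T^{(r-1)/2}}\right)^{1/r},\qquad \delta_\star\triangleq\frac1{n_\star\sqrt T},
\qquad\text{so that}\quad N\delta_\star^d=n_\star .
\]
Select $\lfloor c_0n_\star\rfloor$ items with $\lambda_i\in[1,2)$ and $\|\u_i\|_\infty\leq\delta_\star$, where $c_0=c_0(r)$ is small. Whenever three remaining items form a cyclic triple, discard all three. The survivors form a rankable set, and no decision uses future rounds.

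\section{Theoretical Ranking Guarantees}
\label{sec:main}

Our main theorem shows that this procedure is optimal up to a constant factor.

\begin{Theorem}\label{thm:main}
Fix $r\geq2$, $\sigma>0$ and $T\geq10r$ in model~\eqref{eq:model}. With probability at least $1-C\exp(-cN^{1/r})$,
\[
cN^{1/r}\leq\tau(N,T)\leq CN^{1/r}.
\]
Moreover, $(c/n^{r-1})^n\leq P_n\leq(C/n^{r-1})^n$ for all $n\geq1$.
\end{Theorem}

Appendix~\ref{app:main} contains the proof. Each new round imposes new constraints, yet after $10r$ rounds the exponent no longer changes. The reason is that an item has two ways to avoid cycles. It can have atypical fixed features, which costs probability once, or atypical drifting features, which costs probability in every round. Lemma~\ref{lem:iso} bounds the exchange rate between the two.

To apply that lemma we reveal items one at a time and track conditional mutual information. This device comes from pinning and correlation rounding~\cite{Mon,RT}, and it was used for lower tails in~\cite{KS}. The revealed items play a role like that of the fingerprints in the container method~\cite{BMS,ST}. Here they serve as a scale against which the other items are scored. This turns a condition on triples into one on pairs and avoids any logarithmic loss.

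When $T$ grows with $N$, rare cycles accumulate and the shortlist shrinks at the following rate.

\begin{Theorem}\label{thm:long}
Fix $r\geq2$ and $\sigma>0$, and let $T=T(N)\geq10r$ be arbitrary. Then $\tau(N,T)\geq cn_\star$ with probability at least $1-C\exp(-cn_\star)$, where $c,C$ depend only on $r$. With probability tending to one as $N\to\infty$,
\[
\tau(N,T)\leq(1+n_\star)(\log N)^{4r+5}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:long}. In the special case $r=2$, where the matrices have rank four, $n_\star=N^{1/2}T^{-1/4}$. In general, shortlists of polynomial size disappear at $T=N^{2/(r-1)+o(1)}$.

One might expect Theorem~\ref{thm:main} to hold for every $T\geq1$. It does not.

\begin{Theorem}\label{thm:short}
Fix $r\geq2$, $\sigma>0$ and $1\leq T\leq10r$. With probability tending to one as $N\to\infty$,
\[
N^{2.33/(2r+3T-3)}\leq\tau(N,T)\leq CN^{20/(T+20)}.
\]
In particular, $\tau(N,T)\geq N^{1.01/r}$ if $T\leq1+r/10$.
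\end{Theorem}

Thus the horizon at which the exponent becomes $1/r$ lies between $r/10$ and $10r$. The construction, given in Appendix~\ref{app:short}, borrows two ideas. The first expression in~\eqref{eq:Y} is the vertical displacement between two points of a Heisenberg group, and Antonelli and Young~\cite{AY} showed that repeated coiling produces vertical curves of Hausdorff dimension larger than that of a vertical line. Logunov and Zakharov~\cite{LZ} used self-affine recursion in the same geometry to gain a power in a point--line problem. What we add is an explicit version that works in $T$ rounds at once. It constrains only two drifting features at fine scales, so each extra round has a cost independent of $r$.

\section{Conclusions}
\label{sec:conc}

We have found how many items of the Li--Wakin model can be ranked in every round, once the number of rounds is a sufficient multiple of the number of features. In that regime, selecting items with nearly parallel fixed features is essentially optimal. For short horizons it is not.

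Our bounds do not determine the exponent for $T<10r$, nor the exact horizon at which it reaches $1/r$. We have not removed the logarithmic factor from Theorem~\ref{thm:long}. Finally, the procedure relies on $\Q$ being fixed, and we do not know the answer when both factors drift.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We will use the bounded differences inequality.

\begin{Lemma}[\cite{McD}]\label{lem:mcd}
Let $Z$ be a function of $m$ independent variables that changes by at most one when a single variable is changed. For $a>0$, each of $\PP(Z\geq\EE Z+a)$ and $\PP(Z\leq\EE Z-a)$ is at most $\exp(-2a^2/m)$.
\end{Lemma}

\noindent{\bf (1) Bounding $\tau(N,T)$ from below.} In this step $T$ is arbitrary and the constants depend only on $r$. We show that
\begin{equation}
\PP\big(\tau(N,T)\geq cn_\star\big)\geq1-C\exp(-cn_\star).
\label{eq:lower}
\end{equation}
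We may assume that $n_\star$ is large. An item qualifies for the procedure of Section~\ref{sec:prob} with probability at least $c\delta_\star^d=cn_\star/N$. By the Chernoff bound, if $c_0$ is small, at least $m=\lfloor c_0n_\star\rfloor$ items qualify except with probability $\exp(-cn_\star)$. Condition on $\Q$ and select $m$ of them.

Fix a round and a triple, and rescale so that $\S^t$ has standard normal entries. If the triple is cyclic, then $Y_{ij},Y_{jk}\in(0,\Sigma_{ijk})$. Given $z_j$ and the vectors $\w$, this confines each of $z_i,z_k$ to an interval of length $|\Sigma_{ijk}|$. These two variables are conditionally independent with densities at most one. By~\eqref{eq:curl}, the triple is therefore cyclic with probability at most $\EE\Sigma_{ijk}^2\leq C\delta_\star^2$.

Let $Z$ be the largest number of disjoint selected triples, each cyclic in some round. For small $c_0$,
\[
\EE Z\leq Cm^3T\delta_\star^2\leq Cc_0^2m\leq m/12.
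\]
Changing one item's trajectory changes $Z$ by at most one, so $Z\leq m/6$ except with probability $\exp(-m/72)$. The procedure discards at most $3Z$ items, which proves~\eqref{eq:lower}.

\medskip
\noindent{\bf (2) Passing to a reference model.} For the rest of this appendix, fix any $T\geq1$ and put
\[
\beta\triangleq d\min\{1,T/(10r)\}.
\]
The {\em class} $\kappa$ of an item records which coordinate of $\q$ is largest in absolute value, the sign of that coordinate, and the integer $l$ with $2^l\leq\|\q\|_\infty<2^{l+1}$. We may apply one signed permutation to all feature vectors and divide every $\q_i$ by $2^l$. This changes neither the signs of the comparisons nor the law of $(\S^t)_t$. Within a class we can thus use~\eqref{eq:Y} with $\lambda_i\in[1,2)$ and $\u_i\in[-1,1]^d$. The map $(\lambda,\u)\mapsto\lambda(1,\u)$ has Jacobian $\lambda^d$, so
\begin{equation}
\PP(\text{class}=\kappa,\ \u\in U)\leq v_\kappa\operatorname{vol}(U),\qquad v_\kappa\triangleq C2^{lr}\exp(-4^l/2).
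\label{eq:class}
\end{equation}

Given $\q$, the vector $(\y^1,\ldots,\y^T)$ is a centered Gaussian with covariance between $c\I$ and $C_1\I$, uniformly over classes. Its density is therefore at most a constant times that of $\NN(0,C_1\I)$. Scaling all the $\y_i^t$ by a common positive factor preserves the signs in~\eqref{eq:Y}.

Let $\upsilon$ be the uniform law on $[-1,1]^d$ and let $\Pi\triangleq\upsilon\otimes\gamma^{\otimes T}$. Let $p_n$ be the probability that $n$ independent items $(\u,\y^1,\ldots,\y^T)$ with law $\Pi$, compared by the last expression in~\eqref{eq:Y}, are rankable. We have shown that
\begin{equation}
\PP(n\text{ given items all have class }\kappa\text{ and are rankable})\leq(Cv_\kappa)^np_n.
\label{eq:dom}
\end{equation}

\noindent{\bf (3) An entropy inequality for one round.} A {\em score} is a measurable function $\phi:[-1,1]^d\times\RR^r\to\RR$. It {\em errs} on the pair $(\u,\y),(\u',\y')$ if
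\[
\big(\phi(\u,\y)-\phi(\u',\y')\big)\,\ip{\y-\y'}{(1,\u+\u')}\leq0.
\]
In particular, a tie counts as an error.

\begin{Lemma}\label{lem:three}
Let $\y,\y'$ be independent with a common law $\mu\leq B\gamma$. Let $\u_0,\u_1,\u_2\in[-1,1]^d$, and let $e_a$ be the probability that a given score $\phi$ errs on $(\u_0,\y),(\u_a,\y')$. Then
\[
e_1+e_2\geq c\|\u_1-\u_2\|/B^2.
\]
\end{Lemma}

\begin{proof}
Assume $\u_1\neq\u_2$ and put $\bm\ell_a=(1,\u_0+\u_a)$ for $a=1,2$. Let $\mathcal D$ be the event that $\ip{\y-\y'}{\bm\ell_1}$ and $\ip{\y-\y'}{\bm\ell_2}$ have opposite signs. We bound its probability from both sides.

The upper bound is a variant of the comparison between the Kendall and footrule distances~\cite{DG}. Define
\[
F_a(\y)=\PP_{\y'}\big(\ip{\y-\y'}{\bm\ell_a}>0\big),\qquad G_a(\y)=\PP_{\y'}\big(\phi(\u_0,\y)>\phi(\u_a,\y')\big),
\]
and $R_a=|F_a-G_a|$. Then $F_a(\y)$ is uniform on $[0,1]$ and $\EE R_a(\y)\leq e_a$. On $\mathcal D$, label the two points so that $\phi(\u_0,\y)\leq\phi(\u_0,\y')$. Then $G_a(\y)\leq G_a(\y')$ for both values of $a$, while $F_a(\y)\geq F_a(\y')$ for at least one. For that value,
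\[
|F_a(\y)-F_a(\y')|\leq2\max\{R_a(\y),R_a(\y')\}.
\]
This condition is symmetric in the two points. By uniformity, $\PP(|F_a(\y)-F_a(\y')|\leq2R_a(\y))\leq4e_a$. Hence $\PP(\mathcal D)\leq8(e_1+e_2)$.

For the lower bound, let $2\theta$ be the angle between $\bm\ell_1$ and $\bm\ell_2$. Then $2\sin\theta\geq\sin2\theta\geq\|\u_1-\u_2\|/(1+4d)$. Choose orthonormal coordinates in their span, the first along their bisector, and let $(\Delta_1,\Delta_2)$ be these coordinates of $\y-\y'$. Then $\mathcal D=\{|\Delta_1|<|\Delta_2|\tan\theta\}$.

The first coordinate of $\y$ has second moment at most $B$, so it lies in $[-\sqrt{2B},\sqrt{2B}]$ with probability at least $1/2$. Note that $B\geq1$. For $0<h\leq1$, cover this interval by at most $4\sqrt B/h$ disjoint intervals of length $h$. The Cauchy--Schwarz inequality and the bound $\mu\leq B\gamma$ give, respectively,
\[
\PP(|\Delta_1|\leq h)\geq\frac{h}{16\sqrt B},\qquad \PP(|\Delta_1|\leq h,\ |\Delta_2|\leq\rho)\leq Bh\rho .
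\]
Take $\rho=B^{-3/2}/32$ and $h=\rho\sin\theta$. Subtracting gives $\PP(\mathcal D)\geq\sin\theta/(1024B^2)$.
\end{proof}

\begin{Lemma}\label{lem:iso}
Let $\nu=g(\u)f(\u,\y)\,\upsilon(d\u)\gamma(d\y)$ be a probability measure with marginal density $g$, conditional density $f$, and $D(\nu\|\upsilon\otimes\gamma)<\infty$. If some score errs with $\nu\otimes\nu$-probability at most $\epsilon$, then
\[
\EE_\nu\log g+10r\,\EE_\nu\log f\geq d\log(1/\epsilon)-C.
\]
\end{Lemma}

\begin{proof}
It suffices to treat $\epsilon>0$. Fix $G>0$ and $K\geq1$. We first bound $m\triangleq\nu(g\leq G,\ f\leq K)$, which we may assume is positive. Let $\tilde f=f\,\mathbf 1\{g\leq G,\ f\leq K\}$. Draw $\u_0,\u_1,\u_2$ independently from $g\upsilon$ and write
\[
K^{-2}\tilde f(\u_0,\cdot)\tilde f(\u_1,\cdot)\tilde f(\u_2,\cdot)\,\gamma=\alpha\mu,
\]
where $\alpha\geq0$ and $\mu$ is a probability measure. We have $\alpha\mu\leq K\gamma$ and $\alpha\mu\leq f(\u_a,\cdot)\gamma$ for $a=0,1,2$. In particular, $\alpha\leq1$. By Jensen's inequality,
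\[
\EE\alpha=K^{-2}\int\big(\EE\tilde f(\u_0,\y)\big)^3\gamma(d\y)\geq b\triangleq m^3/K^2.
\]

When $\alpha>0$, apply Lemma~\ref{lem:three} to $\mu$ with $B=K/\alpha$. The domination $\alpha\mu\leq f(\u_a,\cdot)\gamma$ gives $\EE[\alpha^2e_a]\leq\epsilon$ for $a=1,2$. Hence
\[
\EE\big[\alpha^4\|\u_1-\u_2\|\big]\leq C_2K^2\epsilon .
\]
Put $\rho=16C_2K^2\epsilon/b^4$. H\"older's inequality gives
\[
\EE\big[\alpha\mathbf 1\{\|\u_1-\u_2\|>\rho\}\big]\leq(C_2K^2\epsilon/\rho)^{1/4}=b/2.
\]
Since $\alpha>0$ forces $g(\u_2)\leq G$, it follows that
\[
b/2\leq\PP\big(g(\u_2)\leq G,\ \|\u_1-\u_2\|\leq\rho\big)\leq G\rho^d.
\]
Substituting the values of $\rho$ and $b$ yields
\begin{equation}
m^{12d+3}\leq CG\epsilon^dK^{10d+2}.
\label{eq:weak}
\end{equation}

Now let $V=(d\log(1/\epsilon)-\log g)/(10r)$. For $x\geq0$, apply~\eqref{eq:weak} with $K=e^x$ and $G=\epsilon^{-d}e^{-10rx}$. Since $10d+2=10r-8$, we obtain
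\[
\nu(V\geq x)\leq\nu(\log f>x)+Ce^{-8x/(12d+3)}.
\]
Integrating over $x\geq 0$ gives $\EE_\nu V\leq\EE_\nu(\log f)_++C$. Finally, $\EE_\nu(\log f)_+\leq\EE_\nu\log f+1$ because $f\log f\geq-1$.
\end{proof}

We need the following consequence. Let $\nu$ be a law of $(\u,\y^1,\ldots,\y^T)$, and suppose that in each round some score errs with probability at most $\epsilon$. Let $D_0$ be the relative entropy of the law of $\u$ with respect to $\upsilon$. Let $D_t$ be the mean relative entropy of the law of $\y^t$ given $\u$ with respect to $\gamma$. Since $\Pi$ is a product measure, $D(\nu\|\Pi)\geq D_0+\sum_{t=1}^TD_t$. All terms are nonnegative, so Lemma~\ref{lem:iso}, applied to the round with the smallest $D_t$, gives
\begin{equation}
D(\nu\|\Pi)\geq\beta\log(1/\epsilon)-C.
\label{eq:iso}
\end{equation}

\noindent{\bf (4) Bounding $p_n$.} Suppose $p_n>0$, and let $(\xi_1,\ldots,\xi_n)$ have the law $\Pi^{\otimes n}$ conditioned on being rankable. This sequence is exchangeable. For $0\leq k<n$, let $\nu_k$ be the conditional law of $\xi_{k+1}$ given $\xi_1,\ldots,\xi_k$, and put $h_k=\EE D(\nu_k\|\Pi)\geq0$. The chain rule and exchangeability give
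\begin{equation}
\sum_{k=0}^{n-1}h_k=\log\frac1{p_n},\qquad h_{k+1}-h_k=I(\xi_{k+1};\xi_{k+2}\mid\xi_1,\ldots,\xi_k)\geq0\quad(k\leq n-2),
\label{eq:chain}
\end{equation}
where $I$ denotes mutual information.

Fix $k\leq n-2$. Score an item in round $t$ by the number of items among $\xi_1,\ldots,\xi_k$ that it beats in that round. Let $\mathcal B$ be the set of pairs on which at least one of these $T$ scores errs, and let $\epsilon_k=(\nu_k\otimes\nu_k)(\mathcal B)$.

A score can err on $(\xi_{k+1},\xi_{k+2})$ only if these two items are adjacent in that round's ranking of the first $k+2$ items. By exchangeability this has probability $2/(k+2)$. Thus $(\xi_{k+1},\xi_{k+2})\in\mathcal B$ with probability at most $2T/(k+2)$.

For any probability measures $P,P'$, the inequality $D(P\|P')\geq\EE_P\psi-\log\EE_{P'}e^\psi$ with $\psi=-\mathbf 1_{\mathcal B}$ gives
\[
D(P\|P')\geq\tfrac12P'(\mathcal B)-P(\mathcal B).
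\]
Take $P$ to be the conditional law of $(\xi_{k+1},\xi_{k+2})$ and $P'=\nu_k\otimes\nu_k$, and average over $\xi_1,\ldots,\xi_k$. Also, \eqref{eq:iso} and Jensen's inequality give $h_k\geq\beta\log(1/\EE\epsilon_k)-C$. Together with~\eqref{eq:chain}, these yield
\[
h_{k+1}-h_k\geq\frac{\EE\epsilon_k}2-\frac{2T}{k+2}\geq c_1e^{-h_k/\beta}-\frac{2T}{k+2}.
\]

The numbers $a_k\triangleq e^{h_k/\beta}$ are nondecreasing, and $a_0\geq1$. If $a_k\leq c_1(k+2)/(4T)$, then $h_{k+1}-h_k\geq c_1/(2a_k)$, and so $a_{k+1}\geq a_k+c_1/(2\beta)$. Otherwise $a_{k+1}\geq c_1(k+2)/(4T)$. By induction, $a_k\geq c_2(k+1)$ with $c_2=\min\{1,c_1/(4T),c_1/(2\beta)\}$. Hence
\begin{equation}
p_n=\prod_{k=0}^{n-1}a_k^{-\beta}\leq C^n/(n!)^\beta.
\label{eq:pn}
\end{equation}

\noindent{\bf (5) Combining the bounds.} Subsets of rankable sets are rankable. Sum over the class sizes $(n_\kappa)$ with $\sum_\kappa n_\kappa=n$, and use~\eqref{eq:dom} and~\eqref{eq:pn}:
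\[
P_n\leq n!\sum_{(n_\kappa)}\prod_\kappa\frac{(Cv_\kappa)^{n_\kappa}}{(n_\kappa!)^{1+\beta}}
\leq n!\left(\frac{\big(\sum_\kappa(Cv_\kappa)^{1/(1+\beta)}\big)^n}{n!}\right)^{1+\beta}
\leq\frac{C^n}{(n!)^\beta}.
\]
The second step uses $\sum_j x_j^{1+\beta}\leq(\sum_j x_j)^{1+\beta}$ and the multinomial theorem. The series over $\kappa$ converges by~\eqref{eq:class}. Consequently,
\begin{equation}
\PP\big(\tau(N,T)\geq n\big)\leq\binom NnP_n\leq\left(\frac{CN}{n^{1+\beta}}\right)^n.
\label{eq:upper}
\end{equation}
For $T\geq10r$ we have $\beta=r-1$, which gives both upper bounds in the theorem. The lower bound on $\tau(N,T)$ is~\eqref{eq:lower}. Finally, take $N=\lceil(C_3n)^r\rceil$ with $C_3$ large. Then~\eqref{eq:lower} gives $1/2\leq\binom NnP_n\leq(eN/n)^nP_n$, which is the lower bound on $P_n$. \qed

\section{Proof of Theorem~\ref{thm:long}}
\label{app:long}

The lower bound is~\eqref{eq:lower}. For the upper bound, $N$ is large and the constants depend only on $r$ and $\sigma$. Put $\Lambda=\log N$ and $L=\lceil\Lambda^6\rceil$, and note that $\tau(N,T)$ is nonincreasing in $T$.

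If $T\leq2L$, Theorem~\ref{thm:main} with horizon $10r$ gives $\tau(N,T)\leq CN^{1/r}\leq Cn_\star\Lambda^3$. The case $T>N^2$ follows from the case $T=N^2$, where $n_\star\leq1$, since the bound proved below has a factor $\Lambda$ to spare. So assume $2L\leq T\leq N^2$, and set
\[
H=\left\lfloor\frac{T-1}L\right\rfloor,\qquad m=\lceil(1+n_\star)\Lambda^3\rceil,\qquad\delta=\frac1{m\Lambda\sqrt H}.
\]
Rounds $2,\ldots,1+LH$ form $L$ blocks of length $H$. Since $T\leq2LH$, we have $N\delta^d\leq(2L)^{d/2}n_\star^r/m^d=o(m)$. By~\eqref{eq:class}, the Chernoff bound and Gaussian tail bounds, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every $\|\q_i\|_\infty$ lies in $[1/N,N]$, so only $O(\Lambda)$ classes occur.
\item[(ii)] For each item $j$, at most $m/2$ items $k$ of its class have $\|\u_j-\u_k\|<\delta$.
\item[(iii)] $\|\s_i^t\|\leq C\sqrt{T\Lambda}$ for all $i$ and $t$.
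\end{enumerate}
Fix $\Q$ satisfying (i) and (ii), and work within one class.

\medskip
\noindent{\bf (1) One group in one block.} Condition on the history up to the start of a block. Consider $3m$ items whose current vectors $\y_i/\sqrt H$ lie in one unit cube. We claim that
\begin{equation}
\PP(\text{these items form no cyclic triple during the block})\leq\exp(-cm/\Lambda^4).
\label{eq:group}
\end{equation}
By~\eqref{eq:Y}, we may divide all the $\y_i$ by $\sqrt H$ and translate them by a common vector. They then start in $[0,1]^r$, at a time we relabel as $0$. Their increments over $s$ steps are independent centered Gaussians with covariance between $c(s/H)\I$ and $C(s/H)\I$.

Split the items into sets $A_1,A_2,A_3$ of size $m$. For $(i,j,k)\in A_1\times A_2\times A_3$ and $H/2\leq t\leq H$, define
\[
\mathcal E^t_{ijk}=\{0<Y^t_{ij}<\delta,\ \ 0<Y^t_{jk}<\delta,\ \ Y^t_{ki}>0\}.
\]
By (ii), at least half of the triples have $\|\u_j-\u_k\|\geq\delta$. For these, \eqref{eq:curl} is a linear functional of $(\w_i,\w_j,\w_k)$ with norm at least $\delta$. It therefore exceeds $2\delta$ on a subset of the ball of radius $3$ with volume at least $c$. For such vectors $\w$ and $|\zeta_j|\leq1$, the first two conditions of $\mathcal E^t_{ijk}$ imply the third. They place $\zeta_i$ and $\zeta_k$ in intervals of length $\delta$ inside $[-C,C]$. The density of $(\y^t_i,\y^t_j,\y^t_k)$ is at least $c$ on this region, so $\PP(\mathcal E^t_{ijk})\geq c\delta^2$. The expected number of events that occur is thus at least
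\[
cm^3H\delta^2=cm/\Lambda^2.
\]

Next we count pairs of distinct occurring events whose triples intersect. At a fixed time, if $e$ conditions of the form $0<Y^t_{ij}<\delta$ make up a tree on the items, they all hold with probability at most $(C\delta)^e$. This follows by conditioning on the vectors $\w$ and integrating out the variables $\zeta$ leaf by leaf. There are three cases.
\begin{itemize}
\item The times are $t<t'$. Given the history up to $t$, the same argument bounds the probability of the later event by $C\delta^2H/(t'-t)$. These pairs contribute at most $Cm^5H^2\delta^4\log(2H)\leq Cm/\Lambda^3$ in expectation.
\item The times agree and the triples share one item. The conditions form a tree with four edges, and the contribution is at most $Cm^5H\delta^4\leq Cm/\Lambda^4$.
\item The times agree and the triples share two items. The conditions contain a tree with three edges, and the contribution is at most $Cm^4H\delta^3\leq Cm/\Lambda^3$.
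\end{itemize}
Deleting one event from each such pair leaves disjoint cyclic triples. Hence the largest number $Z$ of disjoint triples, each cyclic at some time in the block, satisfies $\EE Z\geq cm/\Lambda^2$. Lemma~\ref{lem:mcd}, applied to the $3m$ independent trajectories, gives~\eqref{eq:group}.

\medskip
\noindent{\bf (2) All groups and blocks.} Fix a set $A$ of $n=6m\lceil\Lambda^{4r}\rceil$ items in one class. If the bound in (iii) holds at the start of a block, the vectors $\y_i/\sqrt H$ have norm at most $C\Lambda^{7/2}$. They then lie in at most $\Lambda^{4r}$ unit cubes. Leaving out fewer than $3m$ items per cube, we can form at least $n/(6m)$ disjoint groups as in step (1). Given the history, these groups evolve independently. Multiplying~\eqref{eq:group} over groups and then over blocks gives
\[
\PP\big(A\text{ is rankable and (iii) holds}\mid\Q\big)\leq\exp(-cLn/\Lambda^4)\leq\exp(-cn\Lambda^2).
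\]
There are at most $N^n=\exp(n\Lambda)$ choices of $A$. So, with probability tending to one, no class contains $n$ rankable items. By (i), $\tau(N,T)\leq C\Lambda n\leq C(1+n_\star)\Lambda^{4r+4}$. \qed

\section{Proof of Theorem~\ref{thm:short}}
\label{app:short}

The upper bound follows from~\eqref{eq:upper}, because $\beta\geq T/20$ for $T\leq10r$. We turn to the lower bound.

\medskip
\noindent{\bf (1) An ordered family of regions.} For $\x=(u,w)$ and $\x'=(u',w')$ in $\RR^2$, let $\omega(\x,\x')=wu'-w'u$. For $\p=(z,\x)$ and $\p'=(z',\x')$, let $Y(\p,\p')=z-z'+\omega(\x,\x')$. This is~\eqref{eq:Y} with $d=1$. Put
\[
\eta=1/10,\qquad\Omega=\{(z,\x):|z|\leq5,\ \|\x\|\leq10/9\}.
\]
For each of the $215$ integers $a$ with $|a|\leq107$, let $\theta_a=0.09a$ and $\x_a=(\cos\theta_a,\sin\theta_a)$, and define
\[
\Phi_a(z,\x)=\big(\theta_a/2+\eta\,\omega(\x_a,\x)+\eta^2z,\ \ \x_a+\eta\x\big).
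\]
These maps place small copies of $\Omega$ along a helix. They send $\Omega$ into itself, since $4.815+1/9+0.05<5$ and $1+1/9=10/9$. With $\theta=\theta_a-\theta_b$, direct expansion gives
\begin{equation}
Y(\Phi_a\p,\Phi_b\p')=\theta/2+\sin\theta+\eta\,\omega(\x_a-\x_b,\x+\x')+\eta^2Y(\p,\p').
\label{eq:helix}
\end{equation}

Suppose that $a>b$ and $\p,\p'\in\Omega$. Then $\theta\geq0.09$, $\|\x_a-\x_b\|\leq\theta$, and $|Y(\p,\p')|\leq10+100/81<11.24$. So~\eqref{eq:helix} is at least $\psi(\theta)-0.1124$, where $\psi(\theta)=5\theta/18+\sin\theta$. On $[0.09,\pi]$, concavity gives $\psi\geq\min\{\psi(0.09),\psi(\pi)\}>0.1148$. For $\theta\geq\pi$, the bound $(\sin\theta)/\theta>-0.218>-2/9$ gives $\psi(\theta)\geq\theta/18>0.17$. Hence~\eqref{eq:helix} exceeds $0.002$.

For a word $\bm a=(a_1,\ldots,a_J)$, let $\Omega_{\bm a}=\Phi_{a_1}\circ\cdots\circ\Phi_{a_J}(\Omega)$. By~\eqref{eq:helix} with $a=b$, each common initial letter multiplies $Y$ by $\eta^2$. So if $\bm a$ follows $\bm b$ in lexicographic order,
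\begin{equation}
Y(\p,\p')>0.002\,\eta^{2J-2}=\eta^{2J}/5\qquad\text{for all }\p\in\Omega_{\bm a},\ \p'\in\Omega_{\bm b}.
\label{eq:margin}
\end{equation}
In particular, these regions are disjoint.

\medskip
\noindent{\bf (2) Counting occupied regions.} Say that an item has {\em type} $\bm a$ if its first fixed feature is positive and its coordinates satisfy, for every $t\in[T]$,
\[
(z^t,u_1,w^t_1)\in\Omega_{\bm a},\qquad |u_j|\leq\frac{\eta^{2J}}{10r},\quad|w_j^t|\leq1\quad(2\leq j\leq d).
\]
Here subscripts index the entries of $\u$ and $\w^t$. The entries with $j\geq2$ contribute less than $\eta^{2J}/5$ to~\eqref{eq:Y} in absolute value. By~\eqref{eq:margin}, items of distinct types are ranked lexicographically in every round. Hence $\tau(N,T)$ is at least the number of types that occur.

The action of $\Phi_a$ on $u$ does not involve $z$ or $w$. Applying it in all rounds at once therefore defines an affine map of $(u_1,z^1,w_1^1,\ldots,z^T,w_1^T)$, with Jacobian $\eta^{1+3T}$. It follows that the coordinates of each type fill a region of volume
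\[
c\,\eta^{J(1+3T)}\eta^{2J(d-1)}=c\,\eta^{J(2r+3T-3)}.
\]
All these regions lie in a bounded set that does not depend on $J$. On this set the density of $(\u,z^1,\w^1,\ldots,z^T,\w^T)$ is bounded below, because $\sigma>0$. So each type has probability at least $c_3\eta^{J(2r+3T-3)}$.

Choose the largest $J$ for which this bound is at least $1/N$. Each type then occurs with probability at least $1-1/e$. The events that distinct types occur are pairwise negatively correlated, so the number of occurring types has variance at most $215^J$. By Chebyshev's inequality, with probability tending to one,
\[
\tau(N,T)\geq215^J/2\geq cN^{(\log_{10}215)/(2r+3T-3)}.
\]
Since $\log_{10}215>2.332$, the lower bound follows. If $T\leq1+r/10$, then $2r+3T-3\leq2.3r$, and $2.33/2.3>1.01$ gives the last assertion. \qed

\end{document}
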